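# On the limiting oscillations in distributed resource allocation: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the projected gradient dynamics of a single-commodity market with increasing, strictly concave $C^2$ utilities. Holding and Lestas showed that if the Lagrangian has a strictly positive saddle point, then these dynamics are pathwise stable and each trajectory converges to a single solution of an explicit linear ODE. We give a proof of about one page. The idea is to sample the trajectory at times, fixed in advance, along which the flow of the linear part tends to the identity. One limit point of the samples then gives both the limiting oscillation and its phase. Combined with Farkas' lemma, the argument also proves their extension to markets with positive supplies in which no saddle point is strictly positive.

## 1 Introduction

The gradient method of Arrow, Hurwicz and Uzawa [1] turns a resource allocation problem into local update rules for demands and prices, and it underlies much of network optimisation (e.g. [7,14]). Its classical convergence theory needs strict concavity. This fails in a market as soon as one consumer can buy from two suppliers, and demands and prices may then oscillate forever.

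Holding and Lestas [11, Theorem 17] determined these oscillations exactly, for increasing, strictly concave $C^2$ utilities and a strictly positive saddle point. They showed that every trajectory approaches one solution of a linear ODE that depends only on the network and the gains. Their proof uses eight lemmas and two propositions. It establishes convergence to an almost periodic orbit, classifies such orbits, and then selects the correct phase by a further compactness argument.

The same authors later treated general concave-convex functions [12,13]. That route shows that the flow on the limit set consists of isometries, reduces to a face of the constraint set, and derives linearity from the geometry of the limiting solutions. It is related to earlier work on equicontinuous and nonexpansive semiflows [4,5], and to a recent theorem of Duvall and Sontag [6] for $C^1$ vector fields. Invariance principles for the discontinuous dynamics are also available [3,19]. They give convergence to a set, which does not by itself determine the phase of an oscillation.

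We prove the theorem of [11] without any of these results. In the market problem the matrix $J$ of the limiting linear equation is known from the outset. We can therefore *first* choose times $\tau_r\to\infty$ with $e^{\tau_rJ}\to I$, and only then take a limit point of the given trajectory along those times. The solution starting at this point is linear, so it returns to the same point along the same times. The distance between the two solutions never increases, and hence it tends to zero.

The individual ingredients are classical. Nonexpansiveness comes from monotonicity of the saddle vector field [2,18], and the weighted norm is that of [11]. We write the switching in complementarity form, as in [10]. The passage to a solution at constant distance from a saddle point is LaSalle's argument [15], and the linear algebra is that of the eigenvector test for observability [9]. Recurrence of $e^{tJ}$ is also well known; in [6, Lemma 13] it serves to describe limit sets once linearity has been proved. The contribution here is to use it at the start, together with the short proofs that result.

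The material is arranged in the following way.

- Sections 2 and 3 fix the definitions and the market model.
- Section 4 states the theorem, section 5 compares the proof with earlier ones, and section 6 concludes.
- Appendix A contains the proof.
- Appendix B removes the positivity assumption on the saddle point, recovering [11, Proposition 47].

## 2 Preliminaries

### 2.1 Notation

We write $\mathbb R_+=[0,\infty)$ and read inequalities between vectors entrywise. Subscripts on $\varphi$ indicate partial gradients. Trajectories are defined for $t\ge0$. A *solution* of a differential equation is a locally absolutely continuous trajectory that satisfies it for almost every $t$.

### 2.2 Stability

**Definition 1** A trajectory $y$ *converges to* a trajectory $x$ if $y(t)-x(t)\to0$ as $t\to\infty$. A differential equation is *pathwise stable* if, in some norm, every pair of solutions satisfies $\|x(t)-y(t)\|\le\|x(0)-y(0)\|$ for all $t\ge0$.

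### 2.3 Arrow-Hurwicz-Uzawa gradient method

Let $\varphi(z,p)$ be a $C^1$ function on $\mathbb R_+^L\times\mathbb R_+^m$, concave in $z$ and convex in $p$. We abbreviate $x=(z,p)$.

**Definition 2** A point $\bar x=(\bar z,\bar p)\ge0$ is a *saddle point* if
$$\varphi(z,\bar p)\le\varphi(\bar z,\bar p)\le\varphi(\bar z,p)\qquad\text{for all }z,p\ge0. \tag{1}$$

Put $F=(\varphi_z,-\varphi_p)$, and for each coordinate $a$ let
$$\nu_a(x)=\begin{cases}-F_a(x)&\text{if }x_a=0\text{ and }F_a(x)<0,\\ 0&\text{otherwise.}\end{cases} \tag{2}$$
Given positive gains $K'=\operatorname{diag}(k'_1,\dots,k'_L)$ and $K=\operatorname{diag}(k_1,\dots,k_m)$, the gradient method is
$$\dot x=G\,\big(F(x)+\nu(x)\big),\qquad x\ge0,\qquad G=\operatorname{diag}(K',K). \tag{3}$$
The term $\nu$ stops any coordinate that would otherwise become negative. By its definition,
$$\nu(x)\ge0,\qquad \nu(x)^Tx=0. \tag{4}$$
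The first order conditions for (1) read $F(\bar x)+\nu(\bar x)=0$, so the saddle points are the constant solutions of (3).

**Definition 3** A solution of (3) is *proper* if $\nu(x(t))=0$ for every $t\ge0$.

Equation (3) is the projected dynamical system of $GF$ on the orthant, for which the following existence result is standard.

**Theorem 4** ([16, Theorem 2.5], see also [3, Proposition 2.2]) *If $F$ is Lipschitz on $\mathbb R_+^{L+m}$, then (3) has a solution on $[0,\infty)$ from every non-negative initial point.*

## 3 Economic network

The model is that of [11]. There are $n$ consumers, $m$ suppliers and $L$ links, each link joining one consumer to one supplier. Let $H\in\{0,1\}^{n\times L}$ and $A\in\{0,1\}^{m\times L}$ be the consumer-link and supplier-link incidence matrices. The network in [11] is connected. We only require that every supplier has a link, which makes $A^T$ injective.

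Link $l$ carries a quantity $z_l$. Supplier $j$ has price $p_j$ and supply $Y_j>0$; positivity of $Y$ is Slater's condition for this problem. The aim is to maximise $\sum_iU_i((Hz)_i)$ subject to $z\ge0$ and $Az\le Y$, where
$$\text{each }U_i:\mathbb R_+\to\mathbb R\text{ is }C^2\text{, strictly increasing and strictly concave.} \tag{5}$$
The Lagrangian and its vector field are
$$\varphi(z,p)=\sum_iU_i((Hz)_i)+p^T(Y-Az),\qquad F(x)=\begin{bmatrix}H^TU'(Hz)-A^Tp\\ Az-Y\end{bmatrix}, \tag{6}$$
where $U'(u)_i=U_i'(u_i)$. From now on (3) refers to this $F$, so that it is the system (18) of [11].

The feasible set is compact and Slater's condition holds, so the saddle points form a non-empty convex set [17, section 28]. We fix one of them, $\bar x$, and write $\tilde x=(\tilde z,\tilde p)=x-\bar x$. In section 4 and appendix A we assume
$$\bar x>0. \tag{7}$$

**Remark 5** Existence of solutions is taken for granted in [11]. It follows from Theorem 4 by truncation. Replace $U_i'(u)$ for $u\ge R$ by $U_i'(R)-(u-R)$, which makes $F$ Lipschitz. For large $R$ the point $\bar x$ is still an equilibrium. Lemma 10 below uses only that each $U_i'$ decreases, so it confines the solution to a ball about $\bar x$ independent of $R$. For large $R$ the truncation does not alter $F$ on that ball.

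Finally, define
$$\|x\|_{\mathcal W}^2=x^TG^{-1}x,\qquad J=\begin{bmatrix}0&-K'A^T\\ KA&0\end{bmatrix}. \tag{8}$$
As $G^{-1}J$ is skew-symmetric, each $e^{tJ}$ is an isometry for this norm. Under (7) we have $F(\bar x)=0$, so (6) gives
$$GF(x)=J\tilde x\qquad\text{whenever }H\tilde z=0. \tag{9}$$

## 4 Asymptotic behaviour

The limiting trajectories are described by
$$Q=K'A^TKA,\qquad \mathcal Q=\operatorname{span}\{v\in\ker H:\ v\text{ is an eigenvector of }Q\}.$$

**Definition 6** The set $\mathcal X$ consists of the trajectories $x(t)=\bar x+(\tilde z(t),\tilde p(t))\ge0$ such that
$$\ddot{\tilde z}+Q\tilde z=0,\qquad \tilde z(0),\,\dot{\tilde z}(0)\in\mathcal Q,\qquad \dot{\tilde z}=-K'A^T\tilde p. \tag{10}$$

**Theorem 7** (Holding and Lestas [11, Theorem 17]) *Assume (5) and (7).*

*(i) Every solution of (3) converges to a member of $\mathcal X$, and every member of $\mathcal X$ is a proper solution of (3).*

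*(ii) The system (3) is pathwise stable in the norm $\|\cdot\|_{\mathcal W}$.*

Appendix A gives the proof. Its lemmas also yield the next two observations.

**Remark 8** The set $\mathcal X$ is the same for all positive saddle points. By Lemma 11 and (9), it is the set of proper solutions with $Hz\equiv H\bar z$. By Lemma 10, applied to two constant solutions, all saddle points have the same $H\bar z$.

**Remark 9** The frequencies in [11, Corollary 22] can be read from the prices. On $\mathcal X$ we have $\ddot{\tilde p}=-KAK'A^T\tilde p$. Since each link has one supplier, $KAK'A^T$ is diagonal, with entries $\lambda_j=k_j\sum_lA_{jl}k'_l$. Hence $p_j$, and each $z_l$ attached to supplier $j$, is a constant plus a sinusoid of angular frequency $\sqrt{\lambda_j}$.

## 5 Comparison with earlier proofs

The table shows what replaces each part of the original argument.

| Task | In [11] | Here |
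|---|---|---|
| Pathwise stability and its equality case | Lemmas 28, 32, 34: a Hessian integral and a case analysis of the switching | One identity, (A.1) |
| Identifying $\mathcal X$ | Lemmas 33, 38–40, Proposition 41: a second description of $\mathcal Q$, power iteration, Taylor expansion | The span of the trajectory is $Q$-invariant |
| Convergence to one solution | Lemma 31, Proposition 42: almost periodicity of a nonlinear orbit, then a limit of approximating solutions | One limit point along the times $\tau_r$ |
| Saddle points on the boundary | Lemmas 49–53, Corollary 54, in two cases | Farkas' lemma and one return estimate |

The route through [13, Proposition 16, Theorems 19 and 21] and [12, Theorem 12] needs the limit set to be convex and to carry a flow of isometries. It also needs a reduction to faces and a geometric derivation of the linear equation, after which $\mathcal Q$ must still be identified. Appendix A uses no structural result about limit sets. Beyond calculus and linear algebra, its only input is the existence of solutions.

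## 6 Conclusions

For the market model with a strictly positive saddle point, the limiting oscillations can be obtained from one differential identity and a suitable choice of sampling times. Saddle points on the boundary require in addition a short duality argument. The method relies on knowing the limiting linear equation in advance, and we make no claim about the more general setting of [12,13].

## Appendix A

We prove Theorem 7 in three steps.

- Step 1 differentiates the distance between two solutions, which gives (ii).
- Step 2 expresses $\mathcal X$ in terms of $J$.
- Step 3 samples a solution at return times of $e^{tJ}$, which gives (i).

**Step 1.**

**Lemma 10** *Assume (5), and let $x=(z,p)$ and $y=(w,q)$ solve (3). Then $\|x(t)-y(t)\|_{\mathcal W}$ is non-increasing. If it is constant, then $Hz=Hw$ and $\nu(x)^Ty=0$ for almost every $t$.*

**PROOF.** In $(x-y)^T(F(x)-F(y))$ the two terms containing $A$ cancel. Using (4), we get for almost every $t$
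$$\frac12\frac{d}{dt}\|x-y\|_{\mathcal W}^2=(Hz-Hw)^T\big(U'(Hz)-U'(Hw)\big)-\nu(x)^Ty-\nu(y)^Tx. \tag{A.1}$$
Each $U_i'$ is strictly decreasing, so the first term is non-positive and vanishes only if $Hz=Hw$. The other two terms are non-positive because $x$, $y$ and $\nu$ are non-negative. If the distance is constant, all three terms vanish almost everywhere. $\square$

This proves Theorem 7(ii).

**Step 2.**

**Lemma 11** *Assume (5) and (7). A trajectory $x(t)\ge0$ lies in $\mathcal X$ if and only if*
$$\dot{\tilde x}=J\tilde x\quad\text{and}\quad H\tilde z=0\qquad\text{for all }t\ge0. \tag{A.2}$$
*Every such trajectory is a proper solution of (3).*

**PROOF.** Suppose (A.2) holds. Then $\dot{\tilde z}=-K'A^T\tilde p$ and $\ddot{\tilde z}=-Q\tilde z$. The subspace $V=\operatorname{span}\{\tilde z(t):t\ge0\}$ lies in $\ker H$. Being closed, it contains $\dot{\tilde z}(t)$ and $\ddot{\tilde z}(t)=-Q\tilde z(t)$, so $QV\subseteq V$. Since $Q$ is self-adjoint for the inner product $u^T(K')^{-1}v$, the subspace $V$ is spanned by eigenvectors of $Q$. Thus $V\subseteq\mathcal Q$, and (10) holds.

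Conversely, suppose (10) holds. As $\mathcal Q$ is $Q$-invariant, $\tilde z(t)\in\mathcal Q\subseteq\ker H$ for all $t$. Also $K'A^T\dot{\tilde p}=Q\tilde z$, so $\dot{\tilde p}=KA\tilde z$ by injectivity of $A^T$. This gives (A.2).

Finally, (A.2) and (9) give $\dot x=GF(x)$ for every $t\ge0$. If $x_a(t)=0$, then $\dot x_a(t)\ge0$ because $x_a$ stays non-negative, and so $F_a(x(t))\ge0$. Hence $\nu(x(t))=0$ for every $t$. $\square$

**Step 3.** The isometries $e^{tJ}$ form a bounded set, so they converge along some strictly increasing sequence of perfect squares $t=\sigma_r$. Put $\tau_r=\sigma_{r+1}-\sigma_r$. Since $e^{\tau_rJ}-I=e^{-\sigma_rJ}(e^{\sigma_{r+1}J}-e^{\sigma_rJ})$,
$$\tau_r\to\infty,\qquad e^{\tau_rJ}\to I. \tag{A.3}$$

Let $y$ be any solution of (3). By Lemma 10, $\|y(t)-\bar x\|_{\mathcal W}$ decreases to a limit $d$. In particular $y$ is bounded, so after passing to a subsequence $y(\tau_r)$ converges to a point $x(0)\ge0$. Let $x$ be the solution starting at that point. For each $t\ge0$, Lemma 10 gives
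$$\|y(\tau_r+t)-x(t)\|_{\mathcal W}\le\|y(\tau_r)-x(0)\|_{\mathcal W}\to0. \tag{A.4}$$
Hence $\|x(t)-\bar x\|_{\mathcal W}=d$ for all $t$, and the equality case of Lemma 10 yields
$$H\tilde z=0,\qquad \nu(x)^T\bar x=0\qquad\text{for almost every }t. \tag{A.5}$$

As $\bar x>0$, this forces $\nu(x)=0$ almost everywhere, and then $\dot{\tilde x}=J\tilde x$ almost everywhere by (9). Therefore
$$x(t)=\bar x+e^{tJ}\tilde x(0).$$
By continuity (A.2) holds for all $t$, so $x\in\mathcal X$ by Lemma 11.

By (A.3), $x(\tau_r)\to x(0)$. By construction, $y(\tau_r)\to x(0)$ as well. The non-increasing function $\|y(t)-x(t)\|_{\mathcal W}$ thus tends to zero along $\tau_r$, and hence as $t\to\infty$. Together with Lemma 11, this proves Theorem 7(i). $\square$

## Appendix B

We now drop (7), keeping (5) and $Y>0$. Following [11], we take $\bar x$ to be *maximally active*, meaning that every link in
$$Z_0=\{l:\bar z_l=0\}$$
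carries zero at every saddle point. Such an $\bar x$ is obtained by averaging finitely many saddle points.

By (5), $U_i'>0$. Thus $\varphi_z(\bar x)\le0$ forces $\bar p>0$, and consequently $A\bar z=Y>0$. Delete the links in $Z_0$, and mark the objects of the reduced network with a hat. Every supplier retains a link, and the remaining coordinates of $\bar x$ form a strictly positive saddle point of the reduced network. So (9), Definition 6 and Lemma 11 apply to it.

**Definition 12** The set $\mathcal X'$ consists of the trajectories $x$ such that $z_l(t)=0$ and $\varphi_{z_l}(x(t))\le0$ for all $l\in Z_0$ and $t\ge0$, and whose remaining coordinates $\hat x$ form a member of $\hat{\mathcal X}$.

This is [11, Definition 46], with the condition on $\varphi_{z_l}$ taken as an inequality, as in the proof of Lemma 49 there. Equality would exclude saddle points at which $\varphi_{z_l}<0$.

**Proposition 13** ([11, Proposition 47]) *Assume (5) and $Y>0$, and let $\bar x$ be maximally active. Then (3) is pathwise stable, every member of $\mathcal X'$ solves (3), and every solution of (3) converges to a member of $\mathcal X'$.*

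We use Farkas' lemma [17, section 22] in this form: if $b^Tv\ge0$ whenever $Ev=0$ and $Dv\ge0$, then $b=E^T\eta+D^T\mu$ for some $\eta$ and some $\mu\ge0$.

**PROOF.** Lemma 10 gives pathwise stability. Members of $\mathcal X'$ solve (3), by Lemma 11 for the retained coordinates and by (2) for the deleted ones.

Let $y$ be a solution. Choose $\tau_r$ as in (A.3), with $\hat J$ in place of $J$, and construct $x$ as in step 3. The derivation of (A.4) and (A.5) did not use (7). Hence $H\tilde z=0$, and almost everywhere $\nu(x)$ vanishes in all retained coordinates. In particular $\dot p=KA\tilde z$. We claim that $z_l\equiv0$ for $l\in Z_0$.

Suppose that $Hv=0$, $Av=0$ and $v_l\ge0$ for $l\in Z_0$. For small $\epsilon>0$ we have $\bar z+\epsilon v\ge0$ and $\varphi(\bar z+\epsilon v,\cdot)=\varphi(\bar z,\cdot)$, so $(\bar z+\epsilon v,\bar p)$ is a saddle point. Maximal activity gives $v_l=0$ on $Z_0$.

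Farkas' lemma therefore applies with $b$ equal to minus the indicator vector of $Z_0$. It provides $\alpha,\beta$ such that $c=H^T\alpha+A^T\beta$ has $c_l\ge1$ on $Z_0$ and $c_l=0$ elsewhere. Thus, for every $T\ge0$,
$$\int_0^T\sum_{l\in Z_0}z_l\,dt\ \le\ \int_0^Tc^T\tilde z\,dt\ =\ \beta^TK^{-1}\big(p(T)-p(0)\big). \tag{B.1}$$
For each $r$ pick $s>r$ with $T_r:=\tau_s-\tau_r\ge r$. By the inequality in (A.4),
$$\|x(T_r)-x(0)\|_{\mathcal W}\le\|x(0)-y(\tau_r)\|_{\mathcal W}+\|y(\tau_s)-x(0)\|_{\mathcal W}\to0.$$
So the right side of (B.1) tends to zero along $T_r\to\infty$. The $z_l$ are continuous and non-negative, and the claim follows.

For $l\in Z_0$, equation (3) now reads $0=k'_l\max\{\varphi_{z_l},0\}$ almost everywhere, so $\varphi_{z_l}\le0$ for all $t$ by continuity. The retained coordinates obey the reduced dynamics without switching, so by (9) they satisfy (A.2) for the reduced network. Hence $x\in\mathcal X'$.

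Since $e^{\tau_r\hat J}\to I$, we have $x(\tau_r)\to x(0)$. As in step 3, $y(\tau_r)\to x(0)$ and Lemma 10 then show that $y$ converges to $x$. $\square$

## References

Statement numbers refer to the manuscript version of [11] and to the arXiv versions of [3,6,12,13].

[1] K. J. Arrow, L. Hurwicz, and H. Uzawa. *Studies in Linear and Non-linear Programming*. Stanford University Press, 1958.

[2] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[3] A. Cherukuri, E. Mallada, and J. Cortés. Asymptotic convergence of constrained primal-dual dynamics. *Systems & Control Letters*, 87:10–15, 2016. arXiv:1510.02150.

[4] C. M. Dafermos and M. Slemrod. Asymptotic behavior of nonlinear contraction semigroups. *Journal of Functional Analysis*, 13:97–106, 1973.

[5] G. Della Riccia. Equicontinuous semi-flows (one-parameter semi-groups) on locally compact or complete metric spaces. *Mathematical Systems Theory*, 4:29–34, 1970.

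[6] A. Duvall and E. D. Sontag. A remark on omega limit sets for non-expansive dynamics. arXiv:2404.02352, 2024.

[7] D. Feijer and F. Paganini. Stability of primal-dual gradient dynamics and applications to network optimization. *Automatica*, 46(12):1974–1981, 2010.

[8] A. J. Goldman and A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*. Princeton University Press, 1956. (The vector $c$ in appendix B is an instance of their strict complementarity.)

[9] M. L. J. Hautus. Controllability and observability conditions of linear autonomous systems. *Indagationes Mathematicae*, 31:443–448, 1969.

[10] W. P. M. H. Heemels, J. M. Schumacher, and S. Weiland. Projected dynamical systems in a complementarity formalism. *Operations Research Letters*, 27:83–91, 2000.

[11] T. Holding and I. Lestas. On the emergence of oscillations in distributed resource allocation. *Automatica*, 85, 2017.

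[12] T. Holding and I. Lestas. Stability and instability in saddle point dynamics, Part I. *IEEE Transactions on Automatic Control*, 66, 2021. arXiv:1707.07349.

[13] T. Holding and I. Lestas. Stability and instability in saddle point dynamics, Part II: The subgradient method. *IEEE Transactions on Automatic Control*, 66, 2021. arXiv:1707.07351.

[14] F. Kelly, A. Maulloo, and D. Tan. Rate control for communication networks: shadow prices, proportional fairness and stability. *Journal of the Operational Research Society*, 49(3):237–252, 1998.

[15] H. K. Khalil. *Nonlinear Systems*. Prentice Hall, 2002.

[16] A. Nagurney and D. Zhang. *Projected Dynamical Systems and Variational Inequalities with Applications*. Kluwer, 1996.

[17] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[18] R. T. Rockafellar. Monotone operators associated with saddle-functions and minimax problems. In *Nonlinear Functional Analysis*, Proceedings of Symposia in Pure Mathematics 18, Part 1. American Mathematical Society, 1970.

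[19] P. You, Y. Liu, and E. Mallada. A function-centric analysis of saddle flow dynamics: stability and algorithm design. arXiv:2409.05290.
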